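# Instance-Optimal Combinatorial Semi-Bandits with One Oracle Call per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic combinatorial semi-bandits with linear rewards and independent outcomes in $[0,1]$. The family of super arms is arbitrary and is accessed only through an exact offline oracle. We give an anytime algorithm that calls the oracle at most once per round, as Thompson sampling does. On every instance with a unique best super arm, its regret matches the Graves–Lai lower bound with the exact constant. No parametric form is assumed for the outcomes. The guarantee also holds in finite time: up to polylogarithmic factors, which involve the horizon $T$ only through $\log\log T$, the additive term is a squared Gaussian width plus a polynomial in the number of base arms. The width term cannot be dropped. The same algorithm is minimax optimal up to logarithmic factors and an additive polynomial. The main idea is to use Thompson-type samples to select the constraints of the lower-bound program, instead of playing them.

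## 1 Introduction

In a multi-armed bandit problem, a player repeatedly chooses among arms with unknown reward distributions and is judged by its regret against the best arm. In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, each choice is a *super arm*, a set of at most $K$ of the $m$ *base arms*, and every chosen base arm is observed [1, 2]. Paths, matchings and spanning trees are typical super arms. There are usually exponentially many of them, so the player relies on an oracle for the offline problem.

Wang and Chen [3] analyzed combinatorial Thompson sampling (CTS), which needs one oracle call per round. For independent outcomes they proved regret $O(\sum_i\log K\log T/\Delta_i)$ plus a term exponential in the size of the best super arm. For matroids they matched a lower bound. Their work leads to a more basic question: *can a player with the computational resources of CTS be statistically optimal for every family of super arms?*

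The statistical benchmark is the Graves–Lai constant $c(D)$ of the instance $D$. No uniformly good algorithm has regret asymptotically below $c(D)\log T$ [4, 5]. This constant can be far smaller than $\sum_i1/\Delta_i$, because a clearly bad super arm may be a cheap source of information. However, it is the value of a program with one variable and one nonlinear constraint per super arm. The oracle handles the variables, but gives no evident way to find a violated constraint.

In this paper, we answer the question affirmatively for linear rewards. We never search for a violated constraint. Instead, we draw Gaussian perturbations of the current estimate and record the super arms they favor. After a small amount of exploration, this *shortlist* approximates every super arm well enough to stand in for the whole family. We solve the lower-bound program on the shortlist, explore as it prescribes, and test the result.

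In summary, our contributions are as follows.

(a) We attain $\lim_{T\to\infty}Reg(T)/\log T=c(D)$ with one oracle call per round, for every family and all independent outcome distributions on $[0,1]$ with a unique best super arm.

(b) We prove a finite-time bound without an exponential term. This is essential, since a purely asymptotic guarantee can hide an exhaustive search spread over many rounds.

(c) We show that the same algorithm has worst-case regret $\tilde O(\sqrt{mKT}+\mathrm{poly}(m))$, and that the width term in (b) cannot be removed.

### 1.1 Related Work

Perrault et al. [6] also analyze CTS. Zhang and Combes [7] replace the exponential term by a polynomial for linear rewards, with leading term $O(m\log K\log T/\Delta_{\min})$. Neither bound is instance optimal.

Combes et al. [5] derive $c(D)$ for Bernoulli arms. Algorithms for structured bandits attain such constants, some with finite-time bounds [8–12], but they do not run on a linear oracle alone. Cuvelier, Combes and Gourdin [13] solve the Gaussian lower-bound program given an exact *budgeted* maximization oracle and a compact description of the convex hull. This covers fixed-size subsets and paths in acyclic graphs. For matchings and matroid intersections they obtain a constant-factor approximation. Their regret guarantee is asymptotic.

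The closest work is that of Wagenmaker, Katz-Samuels and Jamieson [14], which builds on [15]. Their inefficient algorithm has regret $O(m\log T/\Delta_{\min})$ plus a Gaussian width term. Their oracle-efficient algorithm *multiplies* the width term by $\log T$. We take the phases, prices and width designs from these papers. We keep the width additive and obtain the exact leading constant.

Several other ingredients are known:

- Estimating first and verifying afterwards follows [9, 10].
- The dual form of the divergence is due to Honda and Takemura [16], and our test statistic is of the betting type [17].
- The covering argument in Lemma 4 is Talagrand's proof of the dual Sudakov inequality [18, §3.3].
- Sampling has been used to find alternatives in pure exploration [19, 20]. Oracle-based algorithms for that different objective are also studied in [21].

## 2 Model and Definitions

### 2.1 CMAB Problem Formulation

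There are $m\ge2$ base arms and a family $\mathcal I\subseteq2^{[m]}$ of super arms, each of size at most $K$. Every base arm lies in some but not all super arms, since other base arms are irrelevant. For $v\in\mathbb R^m$, write $v(S)=\sum_{i\in S}v_i$.

**Assumption 1.** The outcome vectors $X(t)$ are i.i.d. from a product distribution $D=D_1\times\dots\times D_m$ on $[0,1]^m$ with mean $\mu$. The expected reward of $S$ is $\mu(S)$.

**Assumption 2.** For every $v\in\mathbb R^m$, $\mathsf{Oracle}(v)$ returns a maximizer of $v(S)$ over $\mathcal I$.

In round $t$, the player picks $S(t)\in\mathcal I$ and observes $X_i(t)$ for $i\in S(t)$. Let $S^*$ be optimal, let $\Delta_S=\mu(S^*)-\mu(S)$, and let $\Delta_{\min}$ be the smallest positive gap. The regret is $Reg(T)=\mathbb E\sum_{t\le T}\Delta_{S(t)}$.

Unless stated otherwise, $S^*$ is unique. With $\oplus$ denoting symmetric difference, put
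$$\Delta_i=\min\{\Delta_S:i\in S\oplus S^*\},\qquad H=\sum_{i\in[m]}1/\Delta_i.$$
Real operations and Gaussian draws have unit cost. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 The Instance Lower Bound

A *design* is a vector $x\in\mathbb R_+^{\mathcal I}$. Its counts are $n_i(x)=\sum_{S\ni i}x_S$.

Call a product distribution $D'$ on $[0,1]^m$ *confusing* if $D'_i=D_i$ for $i\in S^*$, every $\mathrm{KL}(D_i,D_i')$ is finite, and $S^*$ is not optimal under $D'$. Define
$$c(D)=\inf\Big\{\sum_Sx_S\Delta_S:\ \sum_in_i(x)\,\mathrm{KL}(D_i,D'_i)\ge1\text{ for every confusing }D'\Big\}.$$
For Bernoulli arms, randomized rounding shows that Bernoulli alternatives suffice, so this is the constant of [5].

An algorithm is *uniformly good* if $Reg(T)=o(T^a)$ for all $a>0$ and all product distributions.

**Fact 1** ([4, 5]). Every uniformly good algorithm satisfies $\liminf_T Reg(T)/\log T\ge c(D)$.

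We recall the short proof in Appendix A.1.

As usual, the finite-time bound involves a slightly relaxed constant. Let $\psi(u)=u-\log(1+u)$. For $i\notin S^*$ and $t\ge0$, put
$$\varphi_i(t)=\min_{0\le b\le1}\mathbb E\,\psi\big(t(1-X_i)-b\big).$$
For $0<\alpha\le1/2$, let $c_\alpha$ be the infimum of $\sum_Sx_S\Delta_S$ over designs with positive counts $n_i$ outside $S^*$ such that every $S\ne S^*$ has some $\theta_S\ge0$ with
$$(1-\alpha)\theta_S\Delta_S-\sum_{i\in S\setminus S^*}\Big[n_i\varphi_i(\theta_S/n_i)+\frac{\alpha\theta_S^2}{n_i}\Big]\ge1.\tag{1}$$
This is the dual form of the constraints of $c(D)$, with slack $\alpha$. The value $c_\alpha$ is nondecreasing in $\alpha$.

### 2.3 Prices and Widths

A *state* $(\nu,h)$ consists of an estimate $\nu\in[0,1]^m$ and a resolution $h>0$. Its *leader* is $\hat S=\mathsf{Oracle}(\nu)$. Define the *price* of a super arm, its normalized difference from the leader, and a seminorm by
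$$d(S)=\nu(\hat S)-\nu(S)+h,\qquad u_S=\frac{\mathbf 1_S-\mathbf 1_{\hat S}}{d(S)},\qquad\|v\|=\max_{S\in\mathcal I}|\langle u_S,v\rangle|.$$
The price of a design is $d(x)=\sum_Sx_Sd(S)$.

The *width* of positive counts $n$ is $w(n)=\mathbb E\|z/\sqrt n\|$, where $z\sim N(0,I_m)$ and operations on vectors are coordinatewise. The map $s\mapsto\mathbb E\|sz\|$ is convex and even in each coordinate, so $w$ is nonincreasing in each $n_i$. Moreover,
$$w(rn)=\frac{w(n)}{\sqrt r},\qquad\sum_i\frac{u_{S,i}^2}{n_i}\le\frac\pi2w(n)^2\quad\text{for all }S.\tag{2}$$

In the true state $(\mu,h)$, let $\Gamma_h=\inf\{d(x):w(n(x))\le1\}$, and put $\Gamma=\sup_{h>0}\Gamma_h$. Thus $\Gamma$ is the cost of estimating all gaps to constant relative accuracy with *constant* confidence. It does not depend on $T$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** We have $\lim_{\alpha\downarrow0}c_\alpha\le c(D)$. Also, $c_{1/2}\le63\,\Gamma$ and $c_{1/2}\le3c_\alpha/\alpha$.

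**Lemma 2.** We have
$$c_\alpha\le\frac{1+8\alpha}{2(1-\alpha)^2}\sum_{i\notin S^*}\frac1{\Delta_i}\le10H,\qquad\Gamma\le4H\log(2|\mathcal I|).$$
Even if the optimum is not unique, $\Gamma_h\le4m\log(2|\mathcal I|)/h$.

## 3 Sample-and-Verify

The algorithm has one parameter $A\ge A_0$, where $A_0\ge10^4$ is an absolute constant. It proceeds in *runs*, each made of phases $j=1,2,\dots$. It maintains an estimate $\nu$ and an evidence level $\Lambda$ for the leader. Phase $j$ uses
$$\varepsilon=(A+j)^{-1/2},\quad h=Am2^{-j},\quad\ell=\varepsilon^{-8}+\varepsilon\Lambda,\quad p=\varepsilon^8\ell,\quad R=36\varepsilon^{-10}.$$
A subscript $j$ refers to the value at the start of phase $j$. The phase is *separated* if
$$d(S)\ge Am^22^{-j/4}/\varepsilon\qquad\text{for all }S\ne\hat S.\tag{3}$$
In that case $h\le\varepsilon d(S)$ for all $S\neq\hat S$.

Write $Y_i=1-X_i$ for $i\notin\hat S$ and $Y_i=X_i$ for $i\in\hat S$. Given a shortlist $\mathcal L$ and empirical expectations $\hat{\mathbb E}$, the *shortlist program* minimizes $d(x)$ over designs with $n_i=n_i(x)\ge1$ and over numbers $\theta_S,b_{S,i}$. For each $S\in\mathcal L\setminus\{\hat S\}$, it requires $0\le b_{S,i}\le\min\{\theta_S,(1-\varepsilon)n_i\}$ and
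$$(1-26\varepsilon)\theta_Sd(S)-\sum_{i\in S\oplus\hat S}\Big[n_i\hat{\mathbb E}\,\psi\Big(\frac{\theta_SY_i-b_{S,i}}{n_i}\Big)+\frac{2\varepsilon\theta_S^2}{n_i}\Big]\ge(1+\varepsilon)\ell.\tag{4}$$
Each bracket is the perspective of a convex function that vanishes at zero. It is therefore jointly convex, and nonincreasing in $n_i$.

> **Algorithm 1: Sample-and-Verify (SV)**
>
> Start a run with $\nu=0$ and $\Lambda=0$. For $j=1,2,\dots$:
>
> 1. Compute $\hat S$ and $x^0=\mathsf{Width}(\nu,h,\ell)$ (Lemma 3). Set $x^1=0$.
> 2. If the phase is separated:
>    - Draw $M=\lceil6\ell e^p\rceil$ vectors $z\sim N(0,I_m)$. Let $\mathcal L$ contain, for each of them, a maximizer $S$ of $\langle u_S,z/\sqrt{n(x^0)}\rangle$.
>    - For each $i$, play a super arm containing $i$ for $\lceil m\varepsilon^{-8}\rceil$ rounds. These *pilot* observations of arm $i$ define $\hat{\mathbb E}$.
>    - Solve the shortlist program to additive error 1, and call its design $x^1$.
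> 3. Put $x=Rx^0+x^1$ and $B=d(x)$. Play $\hat S$ for $\lceil e^\Lambda/j^2+B/h+2^j\rceil$ rounds.
> 4. Play each $S$ for $\lceil x_S\rceil$ rounds. From these rounds alone, obtain counts $N_i$, observations $Y_{ik}$, and the empirical mean $\nu^+$ of $X$.
> 5. Test that $\|\nu^+-\nu\|\le8\varepsilon$. If the phase is separated, also test, for all $S\in\mathcal L\setminus\{\hat S\}$, that
> $$V_S:=\sum_{i\in S\oplus\hat S}\sum_{k\le N_i}\psi\Big(\frac{\theta_SY_{ik}-b_{S,i}}{N_i}\Big)\le(1-26\varepsilon)\theta_Sd(S)-\ell.\tag{5}$$
> 6. If a test fails, start a new run. Otherwise set $\nu=\nu^+$, and add $(1-\varepsilon)\ell$ to $\Lambda$ if the phase was separated.

Computations are spread over time, with at most one oracle call and $O(m)$ other operations per round. The leader is played in the meantime, and **these rounds count toward the regret**.

Step 2 is where Thompson sampling enters. If the maximum there is $r>0$, the listed super arm is optimal for the weights $\nu+z/(r\sqrt{n(x^0)})$. It is what Gaussian CTS would play on a rescaled sample.

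### 3.1 Regret Upper Bound of SV

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $T\ge16$ and $\lambda=\log\log T$.

(i) Suppose that $S^*$ is unique. Put $\alpha=34(A+\lambda^2/16)^{-1/2}$ and $L=A+\log(m/\Delta_{\min})+\lambda$. Then
$$Reg(T)\le(1+3\alpha)\,c_\alpha\log T+(\Gamma+m^C)L^C.\tag{6}$$

(ii) Whether or not the optimum is unique,
$$Reg(T)\le(A\log T)^C\min\Big\{\sqrt{mT\log|\mathcal I|}+m^C,\ \frac{m^C}{\Delta_{\min}}\Big\}.$$

(iii) SV is uniformly good, and $\lim_{T\to\infty}Reg(T)/\log T=c(D)$ whenever $S^*$ is unique.

Part (iii) follows from (i), (ii), Lemma 1 and Fact 1, since $\alpha\to0$ and $L^C=o(\log T)$. A prescribed slack $\alpha\le\alpha_0$ can be enforced at every horizon by taking $A\ge(34/\alpha_0)^2$, at polynomial cost in $1/\alpha_0$.

By Lemma 2, the leading coefficient in (6) never exceeds $(\frac12+O(\alpha))\sum_{i\notin S^*}1/\Delta_i$. Since $\log|\mathcal I|\le K\log(m+1)$, we also have $\Gamma=O(KH\log m)$. The gap-dependent additive term thus has at most the form $\sum_iK\log T/\Delta_i$ of the CUCB bound [2], with $\log T$ replaced by $L^C$.

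Part (ii) matches the minimax lower bound $\Omega(\sqrt{mKT})$, given by $K$ parallel bandits with $m/K\ge2$ arms each, up to logarithms and the additive polynomial.

#### 3.1.1 Proof of Theorem 1

Besides Hoeffding's lemma and inequality, we use the following facts.

**Fact 2** ([22, Theorems 5.6 and 6.10], [23]).

- If $f$ is $r$-Lipschitz and its arguments are independent standard Gaussians, then $\Pr[f\ge\mathbb Ef+rt]\le e^{-t^2/2}$. The same holds for independent $[0,1]$-valued arguments if $f$ is also convex.
- The empirical distribution function of $n$ i.i.d. observations satisfies $\Pr[\sup|\hat F-F|>t]\le2e^{-2nt^2}$.

**Fact 3** ([24, 25]). With $\mathrm{poly}(m)$ oracle calls, one can maximize a ratio of two affine functions of $\mathbf 1_S$ whose denominator is positive. In oracle-polynomial time, one can also separate over $\mathrm{conv}\{\mathbf 1_S\}$ and decompose a point of it into at most $m+1$ vertices.

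Fact 3 lets us compute $\|\cdot\|$ and the shortlist. It also lets us check (3), because $\min_{S\ne\hat S}d(S)=1/\max_i\|e_i\|$ for the coordinate vectors $e_i$.

A design enters our convex programs only through the point $(\sum_Sx_S,n(x))$ of the cone generated by the vectors $(1,\mathbf 1_S)$. Given a strictly feasible point, the ellipsoid method [25] therefore finds a feasible solution within additive error 1, supported on at most $m+1$ super arms. Its running time is polynomial in the size of the program and the logarithms of its numerical parameters.

**Lemma 3.** There is a procedure $\mathsf{Width}(\nu,h,\ell)$ that takes at most $(m\ell)^C$ steps in any phase. It returns a design $x^0$ with positive counts, which is a sum of at most $(m+1)^2$ point masses, each mass on a super arm $S$ being at most $4m^4/d(S)^2$. With probability at least $1-e^{-\ell}$ it *succeeds*, meaning that
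$$w(n(x^0))\le1,\qquad d(x^0)\le72\inf\{d(x):w(n(x))\le1\}+CAm^2.$$

The proof is in Appendix A.4. The next lemma is the key step. Its error bound involves neither $m$ nor $|\mathcal I|$.

**Lemma 4.** Let $n=n(x^0)$ satisfy $w(n)\le1$. With probability at least $1-e^{-\ell}$, every $S\in\mathcal I$ admits a decomposition
$$u_S=\bar u+\rho,\qquad\bar u\in\mathrm{conv}\{u_{S'}:S'\in\mathcal L\},\qquad\sum_i\frac{\rho_i^2}{n_i}\le\frac{72}p.$$

*Proof.* Put $a_S=u_S/\sqrt n$ and $\|z\|_0=\max_S|\langle a_S,z\rangle|$. By Markov's inequality, the symmetric set $Q=\{\|z\|_0\le2\}$ has Gaussian measure at least $1/2$. For $v$ in the Euclidean ball of radius $\sqrt{2p}$, symmetry gives
$$\Pr[z\in v+Q]=e^{-|v|^2/2}\,\mathbb E\big[\mathbf 1_Q(z)\cosh\langle v,z\rangle\big]\ge e^{-p}/2.$$

Take a maximal subset $\mathcal V$ of this ball whose pairwise $\|\cdot\|_0$-distances exceed 4. The sets $v+Q$ with $v\in\mathcal V$ are disjoint, so $|\mathcal V|\le2e^p$. The probability that one of them contains no sample is at most $2e^p\exp(-Me^{-p}/2)\le e^{-\ell}$.

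Outside this event, every $v$ in the ball has a sample $z$ with $\|z-v\|_0\le6$. Let $S'$ be the super arm listed for $z$. For every $S$,
$$\langle a_S,v\rangle\le\langle a_S,z\rangle+6\le\langle a_{S'},z\rangle+6\le\langle a_{S'},v\rangle+12.$$
Choose $v$ of length $\sqrt{2p}$, pointing toward $a_S$ from its Euclidean projection on $\mathrm{conv}\{a_{S'}:S'\in\mathcal L\}$. The display shows that the distance from $a_S$ to this hull is at most $12/\sqrt{2p}$. ∎

**Lemma 5.** Let $(\nu,h)$ and $(\nu',h)$ be states with $\|\nu'-\nu\|\le a\le1/10$, and mark quantities of the second state by primes. Then
$$(1-a)d\le d'\le(1+3a)d,\qquad\tfrac13\|\cdot\|\le\|\cdot\|'\le3\|\cdot\|.$$

The proof is in Appendix A.5.

Put $\xi=\nu^+-\mu$. Call a phase *accurate* if $\|\nu-\mu\|\le7\varepsilon$. Call it *good* if the following events hold, the last two being required only in separated phases:

- $\mathcal G_1$: $\mathsf{Width}$ succeeds;
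- $\mathcal G_2$: $\|\xi\|\le\varepsilon$;
- $\mathcal G_3$: every pilot distribution function is uniformly within $\varepsilon^2$ of the true one;
- $\mathcal G_4$: all tests (5) pass.

Since $\varepsilon\le1/100$, Lemma 5 yields four properties.

**(P1)** In an accurate phase, $(1-7\varepsilon)d(S)\le\Delta_S+h\le(1+21\varepsilon)d(S)$. In particular, $\Delta_{\hat S}\le21\varepsilon h$. The infimum in Lemma 3 is at most $9\Gamma_h/(1-7\varepsilon)\le10\Gamma_h$.

**(P2)** In an accurate separated phase, every optimal $S$ has $d(S)<2h$, so $\hat S$ is the only optimum. For $S\neq\hat S$, accuracy and $h\le\varepsilon d(S)$ then give
$$(1-8\varepsilon)d(S)\le\Delta_S\le(1+7\varepsilon)d(S).$$
Conversely, suppose $S^*$ is unique. The threshold in (3) is at most $\Delta_{\min}/2$ for all $j\ge j_1$, where $j_1\le CL$. By (P1), every accurate phase with $j\ge j_1$ is separated.

**(P3)** If a separated phase passes its tests, then $\nu^+(\hat S)-\nu^+(S)\ge(1-9\varepsilon)d(S)$ for $S\ne\hat S$. The threshold in (3) is multiplied by at most $0.85$ from one phase to the next. Hence the next phase is separated and has the same leader. In particular, $\Lambda=0$ in every unseparated phase.

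**(P4)** Phase 1 is accurate, as $\|\mu\|\le2/A$ there. An accurate good phase passes its tests. If any good phase passes, the next phase is accurate: changing the estimate and halving $h$ multiply the seminorm by at most 6, and $6\varepsilon_j\le7\varepsilon_{j+1}$.

**Lemma 6.** Given the past, phase $j$ is good with probability at least $1-4e^{-q}$, where $q=\varepsilon^{-4}=(A+j)^2$.

*Proof.* The event $\mathcal G_1$ fails with probability at most $e^{-\ell}\le e^{-q}$. The event $\mathcal G_3$ fails with probability at most $2me^{-2mq}\le e^{-q}$. Now condition on everything before Step 4.

On $\mathcal G_1$ we have $w(N)\le R^{-1/2}$. Symmetrization, contraction and the comparison of random signs with Gaussians [18, Ch. 4] give $\mathbb E\|\xi\|\le\sqrt{\pi/2}\,w(N)$. By (2), $\|\xi\|$ is a convex function of the observations with Lipschitz constant at most $\sqrt{\pi/2}\,w(N)$. So, except with probability $e^{-q}$,
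$$\|\xi\|\le\sqrt{\pi/(2R)}\,(1+\sqrt{2q})\le\varepsilon.$$

For $\mathcal G_4$, assume $\mathcal G_3$ and fix $S$. Put $t_i=\theta_S/N_i$ and $g_i(y)=\psi(t_iy-b_{S,i}/N_i)$. For $y\in[0,1]$, the argument of $\psi$ is at least $-1+\varepsilon$ and has absolute value at most $t_i$. Since $\psi'(u)=u/(1+u)$,
$$|g_i'|\le\min\{t_i,t_i^2\}/\varepsilon,\qquad\text{and hence}\qquad|\mathbb Eg_i(Y_i)-\hat{\mathbb E}g_i(Y_i)|\le\varepsilon t_i^2.\tag{7}$$
The range of $g_i$ has length at most $t_i/\varepsilon$. Hoeffding's lemma with parameter $8\varepsilon^3$ gives
$$\Pr\Big[V_S>\mathbb EV_S+\varepsilon\sum_{i\in S\oplus\hat S}N_it_i^2+\varepsilon\ell\Big]\le e^{-8\varepsilon^4\ell}.$$
Outside this event, (7) bounds $V_S$ by $\varepsilon\ell$ plus the sum of the brackets in (4), evaluated at $N_i$. Since $N_i\ge n_i(x^1)$, constraint (4) implies (5).

Finally, $\log M\le p+\log(7\ell)\le2\varepsilon^4\ell$ and $\varepsilon^4\ell\ge q$. A union bound over $\mathcal L$ gives failure probability at most $e^{-q}$. ∎

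The following lemma shows that testing the shortlist protects against *all* super arms. It does not assume that $\nu$ is accurate.

**Lemma 7.** Given the past, a separated phase with a suboptimal leader passes with probability at most $3e^{-\ell}\le e^{-(1-\varepsilon)\ell}$.

*Proof.* Except with probability $2e^{-\ell}$, the conclusions of Lemmas 3 and 4 hold. Assume that they do, and condition on everything before Step 4.

Let $S^*$ be any optimum, and write $u_{S^*}=\bar u+\rho$ as in Lemma 4. Then
$$\langle u_{S^*},\mu-\nu\rangle\ge1-\frac h{d(S^*)}\ge1-\varepsilon,\qquad\sum_i\frac{\rho_i^2}{N_i}\le\frac{72}{pR}=\frac{2\varepsilon^2}\ell.$$
Also, $|\langle\rho,v\rangle|\le2\|v\|$ for all $v$. Which of the following two cases occurs is determined before Step 4.

*Case 1: $\langle\rho,\mu-\nu\rangle\ge17\varepsilon$.* Passing forces $\langle\rho,\nu^+-\nu\rangle\le16\varepsilon$, and so $\langle\rho,\xi\rangle\le-\varepsilon$. By Hoeffding's inequality, this has probability at most $e^{-\ell}$.

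*Case 2: $\langle\rho,\mu-\nu\rangle<17\varepsilon$.* Some $S\in\mathcal L$ then has $\langle u_S,\mu-\nu\rangle\ge1-18\varepsilon$. In particular, $S\ne\hat S$. For $i\in S\oplus\hat S$, put $U_{ik}=(\theta_SY_{ik}-b_{S,i})/N_i>-1$, and let
$$Z=\sum_{i,k}\big[\log(1+U_{ik})-\mathbb EU_{ik}\big]=\theta_Sd(S)\langle u_S,\mu-\nu^+\rangle-V_S.$$
Independence gives $\mathbb Ee^Z=\prod_{i,k}(1+\mathbb EU_{ik})e^{-\mathbb EU_{ik}}\le1$.

The first test forces $\langle u_S,\mu-\nu^+\rangle\ge1-26\varepsilon$. Test (5) then forces $Z\ge\ell$, which has probability at most $e^{-\ell}$. ∎

**Lemma 8.** In an accurate, good, separated phase,
$$d(x^1)\le(1+10\varepsilon)\,c_{34\varepsilon}\,\ell+C2^{-j/2}\ell+CAm^2.$$

*Proof.* By (P2), $\hat S=S^*$. Let $(y,\vartheta)$ satisfy (1) with slack $34\varepsilon$, with $y_{S^*}=0$ and cost arbitrarily close to $c_{34\varepsilon}$. By Lemma 2, we may assume $n_i(y)\le Cm/\Delta_{\min}^2$.

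If $i\in S\setminus S^*$, then (1) implies $34\varepsilon\vartheta_S\le\Delta_Sn_i(y)$. If $S\subset S^*$, we may take $\vartheta_S=2/\Delta_S$. In both cases,
$$\theta_S:=(1+\varepsilon)\ell\vartheta_S\le\frac{Cm\ell\Delta_S}{\varepsilon\Delta_{\min}^2}.$$

Let $x^{\rm cov}$ put, for each $i$, one unit on a super arm containing $i$. Its price is at most $m(m+h)\le Am^2$. Consider the design $(1+\varepsilon)\ell y+x^{\rm cov}$, with additional weight $W=Cm^2\ell/(\varepsilon\Delta_{\min})^2$ on $S^*$. We verify (4) for every $S\ne S^*$.

For $i\in S^*\setminus S$, take $b_{S,i}=0$. Since $\psi(u)\le u^2/2$ for $u\ge0$, these brackets sum to at most $m\theta_S^2/W\le\varepsilon\theta_S\Delta_S$.

For $i\in S\setminus S^*$, put $n_i'=(1+\varepsilon)\ell n_i(y)$ and $t=\theta_S/n_i'$. Let $b\le\min\{t,1\}$ attain $\varphi_i(t)$ (see Appendix A.2), and take $b_{S,i}=n_i'\min\{b,1-\varepsilon\}$. The truncation matters only if $t>1-\varepsilon$. As $\psi'\le1$, it then raises $\psi$ by at most $\varepsilon\le2\varepsilon t^2$. By the argument for (7) and monotonicity in $n_i$, the bracket is at most $n_i'(\varphi_i(t)+5\varepsilon t^2)$.

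By (P2), $(1-26\varepsilon)d(S)\ge(1-33\varepsilon)\Delta_S$. Multiplying (1) by $(1+\varepsilon)\ell$ therefore gives (4).

It remains to bound the price. Again by (P2), $(1+\varepsilon)d(y)\le(1+10\varepsilon)\sum_Sy_S\Delta_S$. From (3) and (P2), $hW\le C2^{-j/2}\ell$. ∎

**Lengths of phases.** The recursion $\Lambda_{j+1}\le(1+\varepsilon_j)\Lambda_j+(A+j)^4$ gives
$$\Lambda_j,\ \ell_j\le(A+j)^5e^{2\sqrt j}.\tag{8}$$
Whatever the pilot data, (4) holds with slack at $b=0$, $\theta_S=4\ell/d(S)$ and $x=(2+16m\ell/h^2)x^{\rm cov}$. A small perturbation gives a strictly feasible point. Together with Lemma 3, this also shows that $B/h\le(m\ell2^j)^C$ always.

Hence the computations of a phase take at most $(m\ell2^je^p)^{C_0}$ rounds, for an absolute constant $C_0$. In an unseparated phase they take at most $(Amj)^C$ rounds.

Choose $A_0$ so that $C_0\varepsilon^9\le1/2$. Since $p=1+\varepsilon^9\Lambda$, we get $e^{C_0p}\le Ce^{\Lambda/2}$. The inequality $ab\le a^2+b^2$ now gives:

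**(P5)** Phase $j$ consists of at most $2e^{\Lambda_j}/j^2$ plays of the leader and at most $(Am2^j)^C$ further rounds.

**Decomposition.** Let the algorithm continue forever. Call phase $j$ *clean* if all phases of its run from $\max\{1,j-1\}$ onward are good. By (P4), a clean phase is accurate and its run never ends.

By Lemma 6, each run is endless with probability at least $1/2$, so the expected number of runs is at most 2. Within a run, the probability that phase $j$ is reached but is not clean is at most $Ce^{-j^2}$. In particular, the first clean phase $j_0$ of the final run satisfies $\Pr[j_0>j]\le Ce^{-j^2}$.

We split the regret into three terms.

**The first term: phases that are not clean.** Fix a run and define
$$Z_j=e^{\Lambda_j}\,\mathbb I[\text{phase }j\text{ is reached, and either }\Lambda_j=0\text{ or }\hat S_j\text{ is suboptimal}].$$
By (P3), $Z_{j+1}\le Z_j$ unless phase $j$ is separated and has a suboptimal leader. In that case Lemma 7 gives $\mathbb E[Z_{j+1}\mid\text{past}]\le Z_j$. Therefore $\mathbb EZ_j\le1$.

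All gaps are at most $m$. By (P5), the expected regret of the phases that are not clean, summed over all runs, is at most
$$2m\sum_{j\ge1}\Big(\frac2{j^2}+Ce^{-j^2}(Am2^j)^C\Big)\le(Am)^C.$$

**The second term: clean phases, apart from $x^1$.** In a clean phase, the leader has gap at most $21\varepsilon h$, and gap zero if the phase is separated. Thus the $B/h$ rounds in Step 3 cost at most $21\varepsilon B$. The rest of Step 3 and the computations cost at most $(Amj)^C$, and so does the pilot. By (P1), Step 4 costs at most $(1+21\varepsilon)B+Cm^3$. The regret of the phase is therefore at most
$$(1+42\varepsilon)\big(Rd(x^0)+d(x^1)\big)+(Amj)^C.\tag{9}$$
By Lemma 3 and (P1), $Rd(x^0)\le C(A+j)^5(\Gamma_h+Am^2)$.

Let $J$ be the last phase of the final run that starts by time $T$, with $\Lambda_{J-1}=0$ if $J\le1$. If $J\geq2$, Step 3 of phase $J-1$ has been completed. Hence
$$J\le1+\log_2T,\qquad\Lambda_{J-1}\le\log T+2\log\max\{J,1\}.\tag{10}$$

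Now assume that $S^*$ is unique, and let $j_2=\max\{j_0,j_1\}$. All phases $j\ge j_2$ are separated and satisfy $\Lambda_{j+1}\ge(1+\varepsilon_j/2)\Lambda_j+1$. Taking logarithms and using (10), we get
$$\frac{J-j_2-2}{3\sqrt{A+J}}\le\lambda+2.$$
So $J\le C(j_2+A+\lambda^2)$. By the tail bound on $j_0$, every moment of $J$ of fixed order is at most $L^C$. Summing over $j\le J$, the second term is at most $(\Gamma+m^C)L^C$.

**The third term: the designs $x^1$ in clean phases.** By (8), the last two terms in Lemma 8 contribute at most $m^2L^C$ in expectation. It remains to bound
$$\sum_{j\le J\text{ separated}}(1+57\varepsilon_j)\,c_{34\varepsilon_j}\ell_j.$$

For $j\le\lambda^2/16$ we have $e^{2\sqrt j}\le\sqrt{\log T}$. By (8), Lemma 1 and $1/\alpha\le L$, these phases contribute at most
$$c_{1/2}L^C\sqrt{\log T}\le c_{1/2}\Big(\frac{\alpha^2}3\log T+L^C\Big)\le\alpha c_\alpha\log T+\Gamma L^C.$$

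In the remaining phases, $\varepsilon_j\le\bar\varepsilon:=\alpha/34$, and so $c_{34\varepsilon_j}\le c_\alpha$. Those with $j\le J-2$ have $(1-\bar\varepsilon)\sum\ell_j\le\Lambda_{J-1}$. Each of the at most two others has $\ell_j\le1.01\bar\varepsilon\Lambda_{J-1}+2(A+J)^4$. By (10), over all the remaining phases,
$$\sum\ell_j\le(1+4\bar\varepsilon)\log T+C(A+J)^4.$$
We have $(1+57\bar\varepsilon)(1+4\bar\varepsilon)\le1+2\alpha$ and $c_\alpha\le63\Gamma$. Their expected contribution is thus at most $(1+2\alpha)c_\alpha\log T+\Gamma L^C$.

**Sum of all the terms.** Adding the three terms proves (6).

For part (ii), note that the first term, (9) and (10) did not use uniqueness. By (10), it suffices to bound the regret of one clean phase $j\le J$, in which $\ell,R\le(A\log T)^C$. If the phase is separated, (P2) gives uniqueness and $\Delta_{\min}\ge h$. Lemmas 2, 3 and 8 thus give, in all cases,
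$$B\le(A\log T)^C\big(m\log|\mathcal I|/h+m^2\big).$$
Step 4 starts by time $T$ only if $B/h\le T$, and the leader has gap at most $h$. So the first summand of (9) may be replaced by $2\min\{B,hT\}$. The inequality $\min\{a/h,hT\}\le\sqrt{aT}$ proves the square-root bound.

For the other bound, the limit on the masses in Lemma 3 and (P1) give $\sum_Sx^0_S\Delta_S\le Cm^6/\Delta_{\min}$. If the leader is suboptimal, then $h\ge\Delta_{\min}$, and so also $d(x^0)\le Cm^6/\Delta_{\min}$. Lemmas 2 and 8 bound $d(x^1)$. As $\Delta_{\min}\le m$, the phase costs at most $(Am\log T)^C/\Delta_{\min}$. ∎

### 3.2 The Additive Term

A standard application of Fano's inequality shows that the term $\Gamma$ is needed, even with unlimited computation.

**Theorem 2.** Let $K\ge24$, $0<\delta\le1/16$ and $T=\lfloor1/(128\delta^2)\rfloor$. There is a family with $m\le2K$ such that every algorithm has $Reg(T)\ge K/(2048\delta)$ on some Bernoulli instance with $c_{1/2}\le80/\delta$ and $\Gamma\le32K/\delta$.

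*Proof.* The Gilbert–Varshamov bound gives a code in $\{0,1\}^K$ of size at least $e^{K/8}$ and distance at least $K/4$. The super arms are the sets $S_y=\{(k,y_k):k\le K\}$ for codewords $y$.

In instance $y$, base arms in $S_y$ have mean $1/2+\delta$, and the others have mean $1/2$. All positive gaps are at least $K\delta/4$, so $H\le8/\delta$. Lemma 2 gives the two upper bounds.

Compared with the instance whose means are all $1/2$, each round contributes divergence at most $4K\delta^2$. A uniformly random $y$ therefore has mutual information at most $K/32$ with the history. By Fano's inequality, each round misses $S_y$ with probability at least $1/2$. The average regret is at least $TK\delta/8\ge K/(2048\delta)$. ∎

For $\delta=\exp(-\log^2K)$, fixed $A$ and large $K$, the terms of (6) that do not involve $\Gamma$ are $o(K/\delta)$. On these instances, (6) is tight up to polylogarithmic factors.

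## 4 Matroid Bandit Case

The width can be much smaller than $H\log|\mathcal I|$. Let $\kappa$ be the largest value of $|S\oplus S^*|$ over the vertices $\mathbf 1_S$ adjacent to $\mathbf 1_{S^*}$ in $\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I\}$. This parameter is similar to the exchange width of [26]. For matroids, $\kappa\le2$ [27, Ch. 40].

**Corollary 1.** We have $\Gamma\le4\kappa H\log(2m)$. In particular, for matroid bandits,
$$Reg(T)\le(1+3\alpha)c_\alpha\log T+(H+m^C)L^C.$$

*Proof.* The inequality $\sum_{i\in S\oplus S^*}\Delta_i\le\kappa\Delta_S$ holds for the neighbors of $S^*$. Both sides are linear in $\mathbf 1_S-\mathbf 1_{S^*}$, and the edges at a vertex generate its tangent cone. So the inequality holds for all $S$.

Appendix A.3 constructs a design of price $H$ with $\sum_{i\in S\oplus S^*}1/(\Delta_in_i)\le2d(S)$ for all $S$. By Cauchy–Schwarz, $\sum_{i\in S\oplus S^*}n_i^{-1/2}\le\sqrt{2\kappa}\,d(S)$. Hence $w(n)^2\le2\kappa(\mathbb E\|z\|_\infty)^2\le4\kappa\log(2m)$. Rescale the design using (2). ∎

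The algorithm does not need to know $\kappa$, or that the family is a matroid.

## 5 Conclusion and Future Work

For linear rewards and independent bounded outcomes, one oracle call per round suffices for exact instance optimality on every family of super arms, with no exponential term in the regret.

The result is theoretical. We have not optimized the constants or polynomial degrees, which are large, and we make no claim about practical performance. A simpler algorithm with the same guarantee would be valuable. Unlike [3], we need linear rewards and an oracle that accepts signed weights. Nonlinear rewards and correlated outcomes are not covered, and neither is the exact constant when several super arms are optimal.

## Appendix A Remaining Proofs

### A.1 Proof of Fact 1

Let $D'$ be confusing, and let $N_i(T)$ count the observations of arm $i$. Consider the event that $S^*$ is played more than $T/2$ times. For a uniformly good algorithm, its probability tends to 1 under $D$ and is at most $T^{-1+o(1)}$ under $D'$. The chain rule and data processing give
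$$\sum_i\mathbb E[N_i(T)]\,\mathrm{KL}(D_i,D_i')\ge(1-o(1))\log T.$$
If $\liminf Reg(T)/\log T$ is finite, take a subsequence that attains it and along which the expected play counts of suboptimal super arms, divided by $\log T$, converge. The limit is feasible for $c(D)$. ∎

### A.2 Proof of Lemma 1

Fix $i\notin S^*$ and $t>0$, and let $Y=1-X_i$. The convex function $b\mapsto\mathbb E\psi(tY-b)$ has derivative $\mathbb E[1/(1+tY-b)]-1$, which is nonpositive at $b=0$. So there is a minimizer $b$ at which either the derivative vanishes, or $b=1$ and the derivative is nonpositive.

Let $D_i'$ have density $1/(1+tY-b)$ with respect to $D_i$, and place any missing mass at $Y=0$. In both cases $\mathbb E'[1+tY-b]=1$, so $b=t\,\mathbb E'Y\le t$. Also, $\mathrm{KL}(D_i,D_i')=\mathbb E\log(1+tY-b)$. Writing $\mu_i'$ for the mean of $D_i'$, we obtain
$$\varphi_i(t)=t(\mu_i'-\mu_i)-\mathrm{KL}(D_i,D_i')\le t^2/8,\tag{11}$$
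where the inequality follows from Pinsker's inequality.

Let $x$ be feasible for $c(D)$. At arbitrarily small extra cost, we may assume that its counts are positive. We claim that each $S\ne S^*$ has some $\theta\ge0$ with
$$\theta\Delta_S-\sum_in_i\varphi_i(\theta/n_i)\ge1.\tag{12}$$
Here and in the next two paragraphs, sums run over $i\in S\setminus S^*$.

Suppose first that $\sum_i(1-\mu_i)\le\Delta_S$. Taking $b=0$ bounds the left side of (12) below by
$$\theta\Big(\Delta_S-\sum_i(1-\mu_i)\Big)+\sum_in_i\,\mathbb E\log\big(1+\theta(1-X_i)/n_i\big),$$
which tends to infinity with $\theta$.

Otherwise, consider the pairs $(a,k)$ for which some distributions $D_i'$ with finite divergences satisfy $a\le\sum_i(\mu_i'-\mu_i)$ and $k\ge\sum_in_i\mathrm{KL}(D_i,D'_i)$. They form a convex set. By feasibility, this set misses the quadrant $\{a>\Delta_S,\ k<1\}$. Mixing each $D_i$ with a point mass at 1 shows that it contains a point with $a>\Delta_S$. A separating line is therefore not vertical, and gives $\theta\ge0$ with $k-\theta a\ge1-\theta\Delta_S$ on the set. Applying this to the distributions in (11), with $t=\theta/n_i$, proves (12).

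Now multiply $x$ and all the $\theta$'s by any factor larger than 1. The finitely many constraints (1) then hold for all small $\alpha$. This proves $\lim_{\alpha\downarrow0}c_\alpha\le c(D)$.

For the other claims, suppose a design satisfies $\sum_{i\in S\setminus S^*}1/n_i\le v\Delta_S^2$ for all $S$. By (11), the best $\theta_S$ makes the left side of (1) at least $2(1-\alpha)^2/((1+8\alpha)v)$. Rescaling gives
$$c_\alpha\le\frac{(1+8\alpha)v}{2(1-\alpha)^2}\sum_Sx_S\Delta_S\le10v\sum_Sx_S\Delta_S.\tag{13}$$
By (2), a design feasible for $\Gamma_h$ with $h=\Delta_{\min}$ allows $v=2\pi$. A design satisfying (1) allows $v=1/(4\alpha)$. Applying (13) to $c_{1/2}$ with these two choices finishes the proof. ∎

### A.3 Proof of Lemma 2

We use the Kiefer–Wolfowitz argument. For weights $\gamma_i>0$, minimize $d(x)-\sum_i\gamma_i\log n_i(x)$ over designs. The optimality conditions give $\sum_{i\in S}\gamma_i/n_i\le d(S)$, with equality whenever $x_S>0$. Multiplying by $x_S$ and summing gives $d(x)=\sum_i\gamma_i$.

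In the state $(\mu,h)$, it follows that
$$\sum_{i\in S\oplus S^*}\gamma_i/n_i\le d(S)+h\le2d(S).$$
With $\gamma_i=1/\Delta_i$, the price is $H$ and $\sum_iu_{S,i}^2/n_i\le2$. With $\gamma_i=1$, the price is $m$ and $\sum_iu_{S,i}^2/n_i\le2/h$. Both width bounds now follow from the Gaussian maximal inequality
$$w(n)^2\le2\log(2|\mathcal I|)\max_S\sum_iu_{S,i}^2/n_i.$$

Finally, apply the same argument to the super arms $S\ne S^*$, with prices $\Delta_S$ and weights $1/\Delta_i$ for $i\notin S^*$. The resulting design has cost $\sum_{i\notin S^*}1/\Delta_i$ and allows $v=1$ in (13). ∎

### A.4 Proof of Lemma 3

Draw $k=\lceil C(m+\ell)\rceil$ standard Gaussian vectors $z^r$. Put $f(s)=\mathbb E\|sz\|$ and $\hat f(s)=k^{-1}\sum_r\|sz^r\|$. Then $f$ is a norm and $\hat f$ is a seminorm.

For fixed $s$, the map $z\mapsto\|sz\|$ is $\sqrt{\pi/2}\,f(s)$-Lipschitz, as in (2). By Fact 2, $|\hat f(s)-f(s)|\le f(s)/10$ except with probability $2e^{-k/(100\pi)}$. Apply this on a $1/10$-net of the unit sphere of $f$, which can be chosen with at most $21^m$ points. With probability at least $1-e^{-\ell}$, we get $f/2\le\hat f\le3f/2$ everywhere.

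Solve, to additive error 1, the convex program
$$\min d(x)\quad\text{subject to}\quad n_i(x)\ge s_i^{-2},\quad0<s_i\le1,\quad\hat f(s)\le1/2.$$
On the above event, it has the following properties.

- The design $(2+16m^2/h^2)x^{\rm cov}$ gives a strictly feasible point.
- Every feasible $x$ has width at most 1.
- If $y$ has width at most 1, then $9y+x^{\rm cov}$ is feasible.

We now trim the solution $x$. Let $S_i$ be a cheapest super arm containing $i$, and put $d_i=d(S_i)$, so that $\|e_i\|\le1/d_i$. For each $S$ in the support of $x$, do the following.

- Keep mass $\min\{x_S,m^4/d(S)^2\}$ on $S$.
- For each $i\in S$ with $d_i<d(S)/m$, add mass $\min\{x_S,m^2/d_i^2\}$ on $S_i$.

The resulting design $x'$ satisfies $d(x')\le2d(x)$ and $n_i(x')\ge\min\{n_i(x),m^2/d_i^2\}$. Hence
$$w(n(x'))\le w(n(x))+\sum_i\frac{d_i}m\|e_i\|\le2.$$
The procedure returns $x^0=4x'$, which has all the stated properties.

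If the solver finds no solution within its polynomial time limit, which can happen only outside the above event, the procedure instead returns mass $m^2/d_i^2$ on $S_i$ for each $i$. ∎

### A.5 Proof of Lemma 5

We have
$$0\le\nu'(\hat S')-\nu'(\hat S)\le a\,d(\hat S')-(d(\hat S')-h).$$
So $d(\hat S')\le h/(1-a)$, and $\nu'(\hat S')-\nu'(\hat S)\le2ah$. Therefore
$$d'(S)-d(S)=\big[\nu'(\hat S')-\nu'(\hat S)\big]-d(S)\langle u_S,\nu'-\nu\rangle$$
lies between $-a\,d(S)$ and $3a\,d(S)$.

For any $v$, the triangle inequality now gives
$$|v(S)-v(\hat S')|\le\|v\|\big(d(S)+d(\hat S')\big)\le3\|v\|\,d'(S),$$
$$|v(S)-v(\hat S)|\le\|v\|'\big(d'(S)+d'(\hat S)\big)\le3\|v\|'\,d(S).\qquad∎$$
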